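# A Short Proof of the Error Bounds for Randomized Tucker Approximations with Adaptive Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Wei, Wu and Yan gave probabilistic error bounds for randomized T-HOSVD and ST-HOSVD with adaptively shifted power iterations. We derive both bounds from one deterministic inequality and one tail estimate for a ratio of two chi variables. No estimate for the extreme singular values of a random matrix is needed. The argument applies directly to the truncated factors that the algorithms return, and it yields smaller error constants and a smaller failure probability.

## 1. Introduction

Tucker decomposition compresses a tensor into a small core and one factor matrix for each mode. When the Tucker-rank is prescribed, the standard direct methods are the truncated high-order singular value decomposition (T-HOSVD, see [4]) and its sequential version (ST-HOSVD, see [15]).

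Randomized variants replace the singular value decomposition (SVD) of each unfolding by subspace iteration from a Gaussian start. Rokhlin *et al.* [12] and Halko *et al.* [8] analyzed this iteration for matrices, and tensor versions can be found in [2, 11]. Feng *et al.* [6] accelerated it with shifts computed during the iteration. Che *et al.* [1] carried these shifts over to T-HOSVD and ST-HOSVD. Their main result is [1, Theorem 4.1], and its sequential counterpart is [1, Theorem 4.3].

The proof in [1], which is the only one we know, follows the scheme of [12]. It splits the error by means of an auxiliary matrix. It then bounds that matrix and two residuals separately, using three events on extreme singular values of Gaussian matrices (cf. [3]). The intermediate results are stated a second time for ST-HOSVD. The recent sharp analyses in [5, 16] concern the whole range of a sketch, so they do not cover the truncation used in [1].

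**Our works.** We follow a single matrix through the iteration. Its upper block stays fixed, its lower block contracts, and its columns remain in the computed subspace. The last property lets us read the cost of truncation from the discarded singular values of the final iterate. All of this holds for each realization, so the dependence of the shifts on the sketch causes no difficulty. Randomness enters only through a union bound over rows.

Apart from basic properties of the SVD, we use only the rotation invariance of Gaussian vectors, the moments of a chi-square variable and Stirling's inequality.

### 1.1. Organization

Section 2 fixes notation, and Section 3 recalls the algorithms. Section 4 states and proves the error bounds, and Section 5 concludes. Appendix A, which the proofs do not use, covers a second way of indexing the shifts.

## 2. Preliminary

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\mathbf A^\dagger$ for the pseudoinverse. A matrix $\mathbf Q$ is *orthonormal* if $\mathbf Q^\top\mathbf Q=\mathbf I$. The singular values $\sigma_i(\mathbf A)$ are listed in decreasing order and continued by zeros, and
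$$\Delta_r(\mathbf A)=\Big(\sum_{i>r}\sigma_i(\mathbf A)^2\Big)^{1/2}.$$
For orthonormal $\mathbf Q$, one has $\sigma_i(\mathbf A\mathbf Q)\le\sigma_i(\mathbf A)$.

Let $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$. Its mode-$k$ unfolding $\mathbf A_{(k)}$ has size $n_k\times N_k$ with $N_k=\prod_{j\ne k}n_j$, and we put $\widehat n_k=\min\{n_k,N_k\}$. Given orthonormal $\mathbf U_k\in\mathbb R^{n_k\times r_k}$, set
$$\mathbf P_k=\mathbf U_k\mathbf U_k^\top,\qquad \widehat{\mathcal A}=\mathcal A\times_1\mathbf P_1\cdots\times_d\mathbf P_d,$$
where $\times_k$ is the mode-$k$ product.

Let $\mathbf B_k$ be the mode-$k$ unfolding of $\mathcal A\times_1\mathbf U_1^\top\cdots\times_{k-1}\mathbf U_{k-1}^\top$. Then $\mathbf B_k=\mathbf A_{(k)}\mathbf W_k$, where $\mathbf W_k$ is a Kronecker product of orthonormal matrices and hence orthonormal. The difference $\mathcal A-\widehat{\mathcal A}$ telescopes into the mutually orthogonal tensors $\mathcal A\times_1\mathbf P_1\cdots\times_{k-1}\mathbf P_{k-1}\times_k(\mathbf I-\mathbf P_k)$. As in [15], this gives
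$$\|\mathcal A-\widehat{\mathcal A}\|^2=\sum_{k=1}^d\|(\mathbf I-\mathbf P_k)\mathbf B_k\|^2\le\sum_{k=1}^d\|(\mathbf I-\mathbf P_k)\mathbf A_{(k)}\|^2.\tag{2.1}$$

## 3. The shifted algorithms

Both tensor algorithms call the following matrix routine once for each mode.

> **Algorithm 1** (shifted subspace iteration with truncation).
>
> **Input:** $\mathbf A\in\mathbb R^{n\times N}$ and integers $1\le r<l\le n$ and $q\ge1$.
>
> 1. Draw a standard Gaussian matrix $\mathbf\Omega\in\mathbb R^{N\times l}$. Let $\mathbf Q_0\in\mathbb R^{n\times l}$ be the left factor of an economy SVD of $\mathbf A\mathbf\Omega$, and set $\alpha_1=0$.
> 2. For $t=1,\dots,q$, form $\mathbf Y_t=(\mathbf A\mathbf A^\top-\alpha_t\mathbf I)\mathbf Q_{t-1}$. Let $\mathbf Q_t$ be the left factor of an economy SVD of $\mathbf Y_t$, and set $\alpha_{t+1}=\max\{\alpha_t,(\sigma_l(\mathbf Y_t)+\alpha_t)/2\}$.
>
> **Output:** $\mathbf U=\mathbf Q_q(:,1:r)$.

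The *shifted randomized T-HOSVD* [1, Algorithm 2] obtains $\mathbf U_k$ by applying Algorithm 1 to $\mathbf A_{(k)}$ with parameters $r_k,l_k,q$. The *shifted randomized ST-HOSVD* [1, Algorithm 3] applies it to $\mathbf B_k$ instead, for $k=1,\dots,d$ in turn. Each call draws a fresh Gaussian matrix, and both algorithms return $\widehat{\mathcal A}$ in factored form.

As in the statement of [1, Theorem 4.1], $\alpha_t$ is the shift in the $t$-th iteration. Writing $\sigma_i=\sigma_i(\mathbf A)$, we define
$$\theta_t=\frac{\sigma_{r+1}^2-\alpha_t}{\sigma_r^2-\alpha_t},\qquad \rho=\prod_{t=1}^q\theta_t,\tag{3.1}$$
with $\theta_t=0$ if $\sigma_r=0$. For $\beta>0$, we also put
$$p=l-r+1\ge 2,\qquad \phi=\frac1{\sqrt{2\pi p}}\Big(\frac e{p\beta}\Big)^p.\tag{3.2}$$

## 4. Theoretical analysis

In the next two theorems, $q\ge1$, $r_k<l_k\le\widehat n_k$ and $\beta_k>0$. We denote by $\rho_k$ and $\phi_k$ the quantities in (3.1) and (3.2) for the $k$-th call of Algorithm 1.

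**Theorem 4.1** (proved in Section 4.2). *With probability at least $1-\sum_k\phi_k$, the shifted randomized T-HOSVD satisfies*
$$\|\mathcal A-\widehat{\mathcal A}\|\le2\Big(\sum_{k=1}^d\big(1+\sqrt{2\widehat n_kl_k}\,\beta_k\rho_k\big)^2\,\Delta_{r_k}(\mathbf A_{(k)})^2\Big)^{1/2}.\tag{4.1}$$

**Theorem 4.2** (proved in Section 4.3). *With probability at least $1-\sum_k\phi_k$, the shifted randomized ST-HOSVD satisfies (4.1) with every $\rho_k$ replaced by $1$.*

*Remark 4.3.* These statements contain Theorems 4.1 and 4.3 of [1]. For $\gamma_k>1$, the former bounds the error by $\sum_k(f_k+g_k)\Delta_{r_k}(\mathbf A_{(k)})$, where
$$f_k=2\big(\sqrt{2\widehat n_k}\,\gamma_k\rho_k+1\big),\qquad g_k=2\sqrt{2N_kl_k}\,\beta_k\gamma_k\rho_k.$$
It does so with probability at least $1-\sum_k\Phi_k$, where $\Phi_k$ equals $\phi_k$ plus two positive terms depending on $\gamma_k$. The latter is the same statement for ST-HOSVD with $\rho_k=1$. Both follow because the Euclidean norm is at most the $\ell_1$ norm and
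$$2\le f_k,\qquad 2\sqrt{2\widehat n_kl_k}\,\beta_k\rho_k\le g_k,\qquad \phi_k\le\Phi_k.$$

### 4.1. Basic lemmas

The first lemma controls the shifts. It is due to Feng *et al.* [6, Proposition 2 and (14)], and we include its proof.

**Lemma 4.4.** *In Algorithm 1, every shift satisfies $0\le\alpha_t\le\sigma_l^2/2$. Moreover, for $t\le q$, $i\le l$ and $j\ge i$,*
$$|\sigma_j^2-\alpha_t|\le\sigma_i^2-\alpha_t,\qquad \sigma_i(\mathbf Y_t)\le\sigma_i^2-\alpha_t.\tag{4.2}$$
*In particular, $0\le\rho\le1$.*

*Proof.* Suppose that $0\le\alpha_t\le\sigma_l^2/2$, as is true for $t=1$. The first inequality follows from $\sigma_j\le\sigma_i$ and $\alpha_t\le\sigma_i^2-\alpha_t$. It shows that $\sigma_i(\mathbf A\mathbf A^\top-\alpha_t\mathbf I)=\sigma_i^2-\alpha_t$ for $i\le l$, which gives the second. Taking $i=l$ in the second yields $0\le\alpha_{t+1}\le\sigma_l^2/2$. $\square$

The second lemma is our only probability estimate. The distribution that appears in it is that of Hotelling's statistic [9]; a similar rotation argument is used in [14].

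**Lemma 4.5.** *Let $r<l\le m$, and let $\mathbf\Omega_1\in\mathbb R^{r\times l}$ and $\mathbf g\in\mathbb R^l$ be independent and standard Gaussian. Then*
$$\mathbb P\big\{\|\mathbf g^\top\mathbf\Omega_1^\dagger\|>\sqrt{2ml}\,\beta\big\}\le\phi/m.$$

*Proof.* Let $\mathbf z\in\mathbb R^r$ be an independent standard Gaussian vector. Rotation invariance, applied first with $\mathbf\Omega_1$ fixed and then with $\mathbf z$ fixed, gives the equalities in distribution
$$\|\mathbf g^\top\mathbf\Omega_1^\dagger\|\overset{d}{=}\|\mathbf\Omega_1^\dagger\mathbf z\|\overset{d}{=}\|\mathbf z\|\,\|\mathbf\Omega_1^\dagger\mathbf e_1\|.$$
Here $\mathbf\Omega_1^\dagger\mathbf e_1=\mathbf w/\|\mathbf w\|^2$, where $\mathbf w$ is the component of the first row of $\mathbf\Omega_1$ orthogonal to the other rows. Given those rows, $\mathbf w$ is standard Gaussian in a space of dimension $p$. Its density is at most $(2\pi)^{-p/2}$, and the unit ball has volume $\pi^{p/2}/\Gamma(p/2+1)$. Hence, for $\tau>0$,
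$$\mathbb P\{\|\mathbf g^\top\mathbf\Omega_1^\dagger\|>\tau\}=\mathbb P\{\|\mathbf w\|<\|\mathbf z\|/\tau\}\le\frac{\mathbb E\|\mathbf z\|^p}{2^{p/2}\Gamma(p/2+1)\,\tau^p}\le\frac1{\sqrt{\pi p}}\Big(\frac{el}{p\tau^2}\Big)^{p/2}.$$
The last step uses Stirling's inequality $\Gamma(x+1)\ge\sqrt{2\pi x}\,(x/e)^x$ and, by the arithmetic–geometric mean inequality,
$$(\mathbb E\|\mathbf z\|^p)^2\le\mathbb E\|\mathbf z\|^{2p}=r(r+2)\cdots(r+2p-2)\le(r+p-1)^p=l^p.$$
For $\tau=\sqrt{2ml}\,\beta$, the tail bound equals $\sqrt2\,\big(p/(2em)\big)^{p/2}\phi$. The function $x\mapsto(x/(em))^x$ decreases on $[1,m]$, and $p/2$ lies in this interval. So the bound is at most $\sqrt2\,\phi/(em)\le\phi/m$. $\square$

### 4.2. Proof of Theorem 4.1

We begin with the deterministic inequality. Multiplying the sketch by $\mathbf\Omega_1^\dagger$ is the device of [8, Theorem 9.1]; see [7, 13] for related analyses of subspace iteration. Bounding a projection error through discarded singular values is familiar from perturbation theory (cf. [10, Theorem 2]). What makes these ideas fit together here is the cancellation in (4.5).

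**Lemma 4.6.** *Let $\mathbf\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $\sigma_r>0$. Partition*
$$\mathbf\Sigma=\begin{pmatrix}\mathbf\Sigma_1&\mathbf 0\\ \mathbf 0&\mathbf\Sigma_2\end{pmatrix},\qquad\mathbf\Omega=\begin{pmatrix}\mathbf\Omega_1\\ \mathbf\Omega_2\end{pmatrix},$$
*where $\mathbf\Sigma_1\in\mathbb R^{r\times r}$, and suppose that $\mathbf\Omega_1\in\mathbb R^{r\times l}$ has rank $r$. Then the output of Algorithm 1 for $\mathbf A=\mathbf\Sigma$ and this $\mathbf\Omega$ satisfies*
$$\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf\Sigma\|\le2\|\mathbf\Sigma_2\|+2\rho\,\|\mathbf\Sigma_2\mathbf\Omega_2\mathbf\Omega_1^\dagger\|.$$

*Proof.* The matrices $\mathbf D_t=\mathbf\Sigma_1^2-\alpha_t\mathbf I$ are positive definite by Lemma 4.4. Define
$$\mathbf X_0=\mathbf\Sigma\mathbf\Omega\mathbf\Omega_1^\dagger,\qquad \mathbf X_t=(\mathbf\Sigma^2-\alpha_t\mathbf I)\mathbf X_{t-1}\mathbf D_t^{-1}.$$
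Since diagonal matrices commute,
$$\mathbf X_t=\begin{pmatrix}\mathbf\Sigma_1\\ \mathbf E_t\end{pmatrix},\qquad \mathbf E_0=\mathbf\Sigma_2\mathbf\Omega_2\mathbf\Omega_1^\dagger,\qquad \mathbf E_t=(\mathbf\Sigma_2^2-\alpha_t\mathbf I)\mathbf E_{t-1}\mathbf D_t^{-1}.$$
Thus (4.2) with $i=r+1$ gives
$$\|\mathbf E_t\|\le\theta_t\|\mathbf E_{t-1}\|.\tag{4.3}$$

The columns of $\mathbf X_0$ lie in the range of $\mathbf Q_0$. If those of $\mathbf X_{t-1}$ lie in the range of $\mathbf Q_{t-1}$, then
$$\mathbf X_t=\mathbf Y_t\mathbf Q_{t-1}^\top\mathbf X_{t-1}\mathbf D_t^{-1},\tag{4.4}$$
so those of $\mathbf X_t$ lie in the range of $\mathbf Q_t$. Hence (4.4) holds for every $t=1,\dots,q$.

Let $\mathbf R=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf Y_q$ be the discarded part of the last iterate. Apart from zeros, its singular values are $\sigma_i(\mathbf Y_q)\le\sigma_i^2-\alpha_q$ for $r<i\le l$. Put $c=\sigma_r-\alpha_q/\sigma_r>0$. The identity
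$$x^2-\alpha_q-cx=(x-\sigma_r)(x+\alpha_q/\sigma_r)$$
shows that $\sigma_i^2-\alpha_q$ is at most $c\sigma_i$ for $i>r$ and at least $c\sigma_i$ for $i\le r$. Therefore
$$\|\mathbf R\|\,\|\mathbf\Sigma_1\mathbf D_q^{-1}\|_2\le c\|\mathbf\Sigma_2\|\cdot c^{-1}=\|\mathbf\Sigma_2\|.\tag{4.5}$$
Also, $\|\mathbf R\|_2\|\mathbf D_q^{-1}\|_2\le\theta_q$. We now take $t=q$ in (4.4) and split $\mathbf X_{q-1}$ into its two blocks:
$$\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf X_q\|\le\|\mathbf R\|\,\|\mathbf\Sigma_1\mathbf D_q^{-1}\|_2+\|\mathbf R\|_2\,\|\mathbf E_{q-1}\mathbf D_q^{-1}\|\le\|\mathbf\Sigma_2\|+\rho\|\mathbf E_0\|.$$
Finally, (4.3) gives $\|\mathbf\Sigma-(\mathbf X_q\ \ \mathbf 0)\|\le\|\mathbf\Sigma_2\|+\rho\|\mathbf E_0\|$. Adding the last two inequalities proves the lemma. $\square$

Lemmas 4.5 and 4.6 give a matrix bound that serves both tensor algorithms.

**Theorem 4.7.** *Let $\mathbf A\in\mathbb R^{n\times N}$ have rank at most $m$, where $r<l\le m\le n$. With probability at least $1-\phi$, the output of Algorithm 1 satisfies*
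$$\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf A\|\le2\big(1+\sqrt{2ml}\,\beta\rho\big)\Delta_r(\mathbf A).$$

*Proof.* By appending zero columns to $\mathbf A$ and independent Gaussian rows to $\mathbf\Omega$, we may assume $N\ge n$. Take an SVD $\mathbf A=\mathbf V\mathbf\Sigma\mathbf W^\top$ with $\mathbf V,\mathbf\Sigma\in\mathbb R^{n\times n}$. The matrices $\mathbf V^\top\mathbf Q_t$ form a run of Algorithm 1 for $\mathbf\Sigma$ and the standard Gaussian matrix $\mathbf W^\top\mathbf\Omega$, with the same shifts and the same error. So we may assume $\mathbf A=\mathbf\Sigma$.

Suppose that $\sigma_r>0$, and let $\mathbf g_i^\top$ be the $i$-th row of $\mathbf\Omega$. Almost surely $\mathbf\Omega_1$ has rank $r$. By Lemma 4.5 and a union bound over the rows $r<i\le m$, with probability at least $1-\phi$,
$$\|\mathbf\Sigma_2\mathbf\Omega_2\mathbf\Omega_1^\dagger\|^2=\sum_{i=r+1}^m\sigma_i^2\,\|\mathbf g_i^\top\mathbf\Omega_1^\dagger\|^2\le2ml\beta^2\Delta_r(\mathbf A)^2.$$
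Lemma 4.6 then gives the claim.

If $\sigma_r=0$, all shifts vanish by Lemma 4.4. Almost surely $\mathbf A\mathbf\Omega$ has the same range as $\mathbf A$, and by induction so does each $\mathbf Y_t$, because $\mathbf Y_t\mathbf Q_{t-1}^\top=\mathbf A\mathbf A^\top$. This range has dimension less than $r$, so it lies in the range of $\mathbf U$ and the error is zero. $\square$

*Proof of Theorem 4.1.* Apply Theorem 4.7 to each $\mathbf A_{(k)}$ with $m=\widehat n_k$, take a union bound over $k$, and use the inequality in (2.1). $\square$

*Remark 4.8.* Theorem 4.13 of [1] asserts that a suitable factor exists, and obtains it from a best rank-$r$ approximation of $\prod_t(\mathbf A\mathbf A^\top-\alpha_t\mathbf I)\mathbf A\mathbf\Omega$. The algorithm truncates $\mathbf Y_q$ instead. Because of the intermediate orthonormalizations, these two matrices need not have the same leading singular subspace. Lemma 4.6 avoids this issue by working with $\mathbf Y_q$ itself.

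### 4.3. Proof of Theorem 4.2

Condition on the first $k-1$ calls. Then $\mathbf B_k=\mathbf A_{(k)}\mathbf W_k$ is fixed, its rank is at most $\widehat n_k$, and $\Delta_{r_k}(\mathbf B_k)\le\Delta_{r_k}(\mathbf A_{(k)})$. Since $\rho_k\le1$, Theorem 4.7 gives
$$\|(\mathbf I-\mathbf P_k)\mathbf B_k\|\le2\big(1+\sqrt{2\widehat n_kl_k}\,\beta_k\big)\Delta_{r_k}(\mathbf A_{(k)})$$
with conditional, and hence unconditional, probability at least $1-\phi_k$. A union bound over $k$ and the equality in (2.1) finish the proof. $\square$

## 5. Conclusions

Both error bounds of [1] follow from a single matrix estimate, whose proof consists of a block recursion, the triangle inequality and a scalar tail bound. The same argument removes the parameters $\gamma_k$ and two of the three terms in each failure probability. It also replaces the long dimension $N_k$ of each unfolding by $\widehat n_k$.

## Appendix A. Another indexing of the shifts

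The pseudocode in [1] attaches the index $t$ to the shift *produced* by iteration $t$. If [1, Theorem 4.1] is read with that indexing, then $\rho$ becomes the smaller number $\rho'=\theta_2\cdots\theta_{q+1}$. We show that Theorem 4.1 also holds with $\rho'$.

We may assume $\sigma_r>0$. Lemma 4.4 gives $\theta_{q+1}\ge\sigma_{r+1}^2/(2\sigma_r^2)=\theta_1/2$, so $\rho\le2\rho'$. It therefore suffices to prove Lemma 4.6 with $\rho$ in place of $2\rho$.

In the notation of that proof, put
$$\mathbf P=\mathbf U\mathbf U^\top,\quad \mathbf Q=\mathbf Q_{q-1},\quad \mathbf C=\mathbf\Sigma^2-\alpha_q\mathbf I,\quad \mathbf\Pi=\operatorname{diag}(\mathbf 0_{r\times r},\mathbf I_{n-r}),\quad b=\sigma_{r+1}^2-\alpha_q,$$
and let $\mathbf K=(\mathbf I-\mathbf P)\mathbf C(\mathbf Q\mathbf Q^\top-\mathbf\Pi)$. By (4.4) and the recursion for $\mathbf E_q$,
$$(\mathbf I-\mathbf P)\begin{pmatrix}\mathbf\Sigma_1\\ \mathbf 0\end{pmatrix}=\mathbf R\mathbf Q^\top\begin{pmatrix}\mathbf\Sigma_1\mathbf D_q^{-1}\\ \mathbf 0\end{pmatrix}+\mathbf K\begin{pmatrix}\mathbf 0\\ \mathbf E_{q-1}\mathbf D_q^{-1}\end{pmatrix}.\tag{A.1}$$

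To bound $\|\mathbf K\|_2$, take $\mathbf u$ with $\mathbf P\mathbf u=\mathbf 0$, and write $\mathbf u_2=\mathbf\Pi\mathbf u$ and $\mathbf u_1=\mathbf u-\mathbf u_2$. Then $\mathbf K^\top\mathbf u=\mathbf Q\mathbf Q^\top\mathbf C\mathbf u_1-(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf C\mathbf u_2$, and so
$$\begin{aligned}\|\mathbf K^\top\mathbf u\|^2&=\|\mathbf Y_q^\top\mathbf u_1\|^2-\|\mathbf Y_q^\top\mathbf u_2\|^2+\|\mathbf C\mathbf u_2\|^2\\&=\|\mathbf R^\top\mathbf u_1\|^2-\|\mathbf R^\top\mathbf u_2\|^2+\|\mathbf C\mathbf u_2\|^2\le b^2\|\mathbf u\|^2.\end{aligned}$$
The second equality uses $\mathbf Y_q\mathbf Y_q^\top=\mathbf P\mathbf Y_q\mathbf Y_q^\top\mathbf P+\mathbf R\mathbf R^\top$ and $\mathbf P\mathbf u_1=-\mathbf P\mathbf u_2$, and the inequality uses (4.2).

Thus $\|\mathbf K\|_2\le b$. By (4.3) and (4.5), the matrix in (A.1) has norm at most $\|\mathbf\Sigma_2\|+\rho\|\mathbf E_0\|$. The remaining columns of $(\mathbf I-\mathbf P)\mathbf\Sigma$ contribute at most $\|\mathbf\Sigma_2\|$, which proves the claim. $\square$
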